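# Self-Scaling Push-Relabel for Adaptive Allocation of Independent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The throughput of a heterogeneous system that computes equal-sized independent tasks is the value of a maximum flow in a network $G(V,E)$. Hong and Prasanna gave a decentralized algorithm that follows $n$ capacity changes with $O(n^2|V|^2|E|)$ push and relabel operations, executed in any order. For integer capacities, we give an algorithm that needs $O(|V|^2\sum_{i=0}^{n}\log(2+\delta_i))$ local operations, again in any order. Here $\delta_i$ is the size of the $i$th change and $\delta_0$ is the initial capacity out of the root. The algorithm ends with an exact maximum flow, and after initialization it communicates only between neighbors. If the nodes know a bound $\lambda$ on the number of nodes in a simple undirected path, the factor $|V|^2$ improves to $|V|\lambda$. With capacities at most $U$, recovery after the last change takes $O(|V|\lambda\log(|V|U))$ operations, however many changes came before. For polynomially bounded capacities, the worst-case cost per change is within a factor $O(\log|V|)$ of optimal among algorithms that alter one edge flow per operation. For real capacities, we reduce the bound for the original algorithm to $O((n+1)|V|^2|E|)$.

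**Index Terms**—Task allocation, dynamic maximum flow, push-relabel, decentralized algorithm, scaling.

## 1 INTRODUCTION

Many distributed applications consist of a large supply of identical, independent tasks whose data is held by one computer, the root. The rate at which such tasks are completed depends on processor speeds and link bandwidths. On a shared platform these quantities drift, so the allocation must be revised while the application runs, preferably without a coordinator.

Hong and Prasanna [16] reduced throughput maximization to maximum flow and designed the Relaxed Incremental Push-Relabel (RIPR) algorithm for this setting. Their main theorem [16, Theorem 3] states that RIPR performs $O(n^2|V|^2|E|)$ push and relabel operations in an execution with $n$ capacity changes. The operations may occur in any order, and a change may arrive before the previous one has been absorbed. The root must be notified of changes by nonlocal messages. The output is a *relaxed* flow, in which a node may send more than it receives.

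Static push-relabel algorithms save operations by controlling their order, for example through highest-label selection or scaling phases. That control is missing in a decentralized system. Even with it, the classical bounds [1], [7], [8] are cubic in $|V|$ on dense networks, and a restart would pay this cost at every change.

We present the *Self-Scaling Push-Relabel* (SSPR) algorithm for integer capacities. In every order of execution, a change of size $\delta$ costs $O(|V|^2\log(2+\delta))$ amortized operations. For polynomially bounded capacities and $n\ge1$, the total is $O(n|V|^2\log|V|)$, which improves the bound of [16] by a factor of $n|E|/\log|V|$. SSPR needs no nonlocal notification, and its final flow satisfies conservation. The gain cannot be obtained by a better analysis of RIPR alone, since RIPR can be made to perform $\Omega(n|V|^3)$ pushes with such capacities.

Three mechanisms produce the bound. First, each node derives the size of its pushes from its own height, so scaling proceeds without phases. Second, an arc is used only when its residual capacity times its height difference is large, so that saturating and nonsaturating pushes are paid for by one potential. Third, flow reaching a sink is returned to the root through auxiliary arcs. Every surplus is then matched by a deficit, and the nodes in deficit keep the others from moving to a finer scale too early.

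Section 2 reviews earlier work and Section 3 fixes the model. Section 4 builds the auxiliary network. Section 5 gives the algorithm and the main theorem, whose proof is in the Appendix. Section 6 contains the new analysis of RIPR and the lower bounds. Section 7 discusses limitations.

## 2 RELATED WORK

Steady-state allocation of independent tasks is solved on trees by the bandwidth-centric rule [3] and on general graphs by linear programming [2]. The flow formulation and the adaptive problem studied here come from [16], which is the closest earlier work.

For a static network, Goldberg and Tarjan [14] proved that push-relabel takes $O(|V|^2|E|)$ operations in any order. Cheriyan and Maheshwari [8] obtained $O(|V|^2\sqrt{|E|})$ pushes with particular selection rules, and a synchronous algorithm with that many messages. For integer capacities at most $U$, excess scaling [1] takes $O(|V||E|+|V|^2\log U)$ operations. The sequential algorithm of [7] takes $O(|V|^{3/2}|E|^{1/2}+|V|^2\sqrt{\log U}+\log U)$ operations on flow variables. Much faster centralized algorithms are now known [4], [6], [19], including one with near-linear expected running time [24]. They rely on global structures such as expander hierarchies or congestion approximators. Work in the CONGEST model, such as [11], counts synchronous rounds, in each of which every link may be used.

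For changing networks, Ghosh, Gupta, and Pemmaraju [12] gave a self-stabilizing algorithm that converges in finitely many steps on acyclic networks. Luo, Sallinen, and Ripeanu [20] developed an asynchronous dynamic push-relabel algorithm and assessed its performance experimentally. Sequentially, an integer change of size $\delta$ can be repaired in $O(\delta|E|)$ time [15], and push-relabel can be warm-started from a flow with error $\eta$ in $O(\eta|V|^2)$ time [10]. Saranurak and Wang [22] showed that, under the combinatorial 4-clique hypothesis, combinatorial algorithms need $|V|^{2-o(1)}$ amortized time per update. We know of no earlier decentralized algorithm with a subcubic operation bound, in the cost measure of [16], for changes of arbitrary polynomial size on dense networks.

Several of our ingredients are borrowed.

- Bounding the excess of a receiving node, and the potential "excess times height," come from excess scaling [1].
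- Arc lengths that grow as residual capacity shrinks appear in [13], [23]. Weighted push-relabel [4] requires a large height difference on heavily weighted arcs, and Li and Wice [19] compare height differences with reciprocal capacities.
- Artificial arcs to the source and from the sink, and pushes that leave a small deficit, are used in [21]. Our height offsets play the role of arc costs in $\varepsilon$-relaxation [5].
- Turning a capacity change into an excess and a deficit is standard (see [16], [17], and the discussion in [20]).
- Our reordering of an execution uses the idea of logical clocks [18].

Our contribution is a local rule that combines these ingredients without phases, together with its analysis under arbitrary schedules and overlapping changes.

## 3 SYSTEM MODEL

The network is a directed graph $G(V,E)$ without loops or parallel edges, whose underlying undirected graph is connected. It has a root $s$ and a nonempty set $Z\subseteq V-\{s\}$ of sinks. All other nodes are *inner*. Each edge $(u,v)$ has an integer capacity $c_{uv}\ge0$, and $c_{uv}=0$ for $(u,v)\notin E$.

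**Flow Problem:** Maximize $\sum_v f(s,v)$ subject to:

1. $f(u,v)\le c_{uv}$ for $u,v\in V$,
2. $f(u,v)=-f(v,u)$ for $u,v\in V$,
3. $\sum_v f(v,u)=0$ for every inner node $u$.

The Relaxed Flow Problem of [16] has $Z=\{t\}$ and replaces "$=0$" in Condition 3 by "$\le0$." The two problems have the same optimal value [16, Theorem 2], so a maximum flow solves both.

In the reduction from task allocation [16, Section 4], each computer becomes three nodes, and its processor node has an edge to a hypothetical sink $t$. Our sinks take part in the algorithm. We therefore give each computer a private copy of $t$, which leaves the optimal value unchanged. This is the reason for allowing several sinks.

Let $\lambda\ge2$ be an integer, known to all nodes, such that every simple path in the underlying undirected graph has at most $\lambda$ nodes. One can always take $\lambda=|V|$. If every link of the platform is incident to one of $k$ servers, one can take $\lambda=O(k)$.

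As in [16], operations are atomic and are executed one at a time, and control information can cross an edge in both directions. An operation reads the state of a node and its neighbors. It alters a constant number of variables, held at that node or at the two ends of one edge. An adversary selects the next operation among those that apply, with no fairness requirement.

Between operations, the adversary may change the capacity of an edge. The two ends of that edge then execute an adaptation operation at once. We write $\delta_i$ for the absolute size of the $i$th change, $\delta_0$ for the initial value of $\sum_v c_{sv}$, and $U\ge1$ for a bound on all capacities that occur. The algorithm does not know $U$. Logarithms have base 2, and $z^+=\max(z,0)$.

## 4 CIRCULATION REPRESENTATION FOR THE FLOW PROBLEM

SSPR works on an extended network $\hat G$. Its arcs come in opposite pairs $a,\bar a$, with $f(\bar a)=-f(a)$. The residual capacity of $a$ is $r(a)=c(a)-f(a)$, and $a$ is *residual* if $r(a)>0$.

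**Graph Transformation:**

1. Take $V$ and three copies of it: the *supply layer* $V^0$, the *return layer* $V^1$, and the *overflow layer* $V^3$. Write $u^j$ for the copy of $u$ in $V^j$.
2. For each pair $u,v$ adjacent in $G$, insert $(u,v)$ and $(v,u)$ with capacities $c_{uv}$ and $c_{vu}$. These are the *original* arcs. In each layer, insert $(u^j,v^j)$ and $(v^j,u^j)$ with infinite capacity.
3. For each sink $z$, insert $(z,z^1)$ and $(z^1,z)$ with infinite capacity.
4. For each inner node $u$, insert $(u^0,u)$ and $(u,u^3)$ with infinite capacity. Their opposite arcs have capacity 0.

Node $u$ simulates its three copies. The added arcs are used for bookkeeping and carry no task data.

The vertices of $V^j$ have *rank* $j$, and $s$ has rank 2. Vertices that have a rank are called *anchors*. The four vertices $s^0,s^1,s,s^3$ are the *ports*. Together they form a single *agent* $\rho$, called the *hub*. Every other vertex is an agent by itself. An arc at a port counts as an arc at the hub. No arc joins two ports.

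There are $N<4|V|$ agents. In a depth-first search tree of the underlying graph of $G$, every edge joins a node to one of its at most $\lambda-1$ proper ancestors. Hence the number of arcs of $\hat G$ is
$$M\le 8(\lambda-1)|V|+4|V|\le8\lambda|V|.$$

## 5 DECENTRALIZED ADAPTIVE ALGORITHM

### 5.1 Heights and Quanta

Let $L=4\lambda$. Each agent $x$ keeps an integer *height* $h(x)$ and an integer *target* $K(x)$. Its *excess* $e(x)$ is the net flow into it, summed over the four ports in the case of the hub. Thus $\sum_x e(x)=0$.

The port of rank $j$ is placed at height $H=h(\rho)+jL$. Every other vertex $v$ is at height $H(v)=h(v)$. The *drop* of an arc $a=(v,w)$ is $d(a)=H(v)-H(w)$. Define
$$Q(k,y)=2^{(k-\lfloor y/L\rfloor)^+},\qquad q(x)=Q(K(x),h(x)).$$
We call $q(x)$ the *quantum* of $x$. It halves whenever $h(x)$ reaches a multiple of $L$, until it equals 1. We say that an agent $x$ is:

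- *settled* if $h(x)>K(x)L$;
- *active* if $e(x)>0$, or if $e(x)=0$ and $x$ is unsettled;
- *covered* if $e(x)\ge0$, or if $x$ is unsettled and $e(x)\ge-2q(x)$;
- *current* if no adjacent agent has a larger target.

An arc $a$ leaving $x$ is *admissible* if
$$d(a)\ge1\quad\text{and}\quad r(a)\,d(a)\ge q(x).$$

### 5.2 The Algorithm

1. *Initialization*, performed once. Starting from the zero flow, saturate the original arcs leaving $s$. Set $h(\rho)=0$. For $u\ne s$, set $h(u)=L$ and $h(u^j)=jL$. Set every target to $K_0=\lceil\log(1+\delta_0)\rceil$.

2. The following operations are executed, in any order, as long as one applies.

   a. *Push*$(a)$, where $a$ leaves agent $x$ and enters agent $y$. It applies if $x$ is current and active, $a$ is admissible, $K(y)=K(x)$, and either $y=\rho$ or $e(y)\le0$. It sends $\min(r(a),q(x))$ units along $a$.

   b. *Relabel*$(x)$. It applies if $x$ is current and active and no admissible arc leaves $x$. It increases $h(x)$ by 1.

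   c. *Adopt*$(x)$. It applies if $x$ is not current. It sets $K(x)$ to the largest target of an adjacent agent.

3. When $c_{uv}$ changes from $c$ to $c'$, let $x$ and $y$ be the agents of $u$ and $v$. *Adaptation*$(u,v)$ has two steps.

   a. *Flow step.* If $c'>c$ and $d(u,v)\ge2$, increase $f(u,v)$ by $c'-c$. If $c'<c$, replace $f(u,v)$ by $\min(f(u,v),c')$.

   b. *Target step.* Set $K(x)$ and $K(y)$ to the least integer $k\ge\max(K(x),K(y))$ for which both agents are covered.

Every sufficiently large $k$ covers both agents, so the target step is well defined. A push may exceed the excess of the sender, which is then inactive until its deficit is repaid. A raised target spreads through *Adopt* operations, and no agent has to learn when the spreading has finished. Each node stores $O(1)$ integers per incident edge.

**Theorem 1.** *In the model of Section 3, with integer capacities, SSPR has the following properties for every order of operations and every timing of the changes.*

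1. *An execution with $n$ capacity changes contains*
$$O\Big(|V|\,\lambda\sum_{i=0}^{n}\log(2+\delta_i)\Big)$$
*operations of all kinds.*
2. *Any part of an execution during which no capacity changes contains $O(|V|\lambda\log(|V|U))$ operations.*
3. *When no operation applies, the flow on the original arcs is a maximum flow for the current capacities.*

The proof is given in Appendix A. It also shows that the capacity constraints hold at all times. The flows on the original arcs can therefore serve as sending rates in the buffered protocol of [16, Section 6] while the algorithm is still running.

**Corollary 1.** *For real capacities and any $\varepsilon>0$, SSPR can be run so that it performs $O(|V|\lambda\sum_{i=0}^n\log(2+\delta_i|E|/\varepsilon))$ operations and, whenever it stops, holds a feasible flow within an additive $\varepsilon$ of the maximum.*

*Proof.* Round the capacities down to multiples of $\varepsilon/|E|$ and use this amount as the unit. Each cut loses at most $\varepsilon$, and the $i$th change has size at most $1+\delta_i|E|/\varepsilon$ units. Apply Theorem 1. $\square$

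## 6 COMPARISON WITH RIPR AND LOWER BOUNDS

We use the following facts about RIPR from [16]. Only nodes $u\ne s,t$ with positive excess push or relabel, and each such node has an applicable operation (Lemma 3 there). A push sends $\min(e(u),r(u,v))$ units to a node $v$ with $h(v)<h(u)$. Heights never decrease (Lemma 1 there). With $n$ changes, there are $O((n+1)|V|^2)$ relabels and $O((n+1)|V||E|)$ saturating pushes (Lemmas 9 and 10 there).

The second factor of $n$ in the bound of [16] can be removed by replacing heights with their relative positions, as in the potential of Cheriyan and Mehlhorn [9].

**Theorem 2.** *For arbitrary real capacities, RIPR performs $O((n+1)|V|^2|E|)$ push and relabel operations in an execution with $n$ changes.*

*Proof.* Let $p(u)=|\{v:h(v)<h(u)\}|$. Let $\Psi$ be the sum of $p(u)$ over the nodes $u\ne s,t$ with positive excess, so that $0\le\Psi\le|V|^2$.

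A nonsaturating push from $u$ to $v$ empties $u$. Since $p(v)<p(u)$, it lowers $\Psi$ by at least 1. A saturating push raises $\Psi$ by at most $|V|$. The same holds for a relabel of $u$, which cannot increase $p(v)$ for $v\ne u$. Each of the two steps of an RIPR adaptation raises $\Psi$ by at most $|V|^2$.

The number of nonsaturating pushes is therefore $O((n+1)(|V|^3+|V|^2|E|))$. Connectivity gives $|V|\le|E|+1$, and the bound follows. $\square$

**Theorem 3.** *The following lower bounds hold on networks with one sink and integer capacities at most $|V|^2$.*

1. *Let $9\le\lambda\le|V|$. Consider any algorithm that restores a maximum flow, or an optimal relaxed flow, after each change and that alters one edge flow per operation. It needs $\Omega(n|V|\lambda)$ operations on some sequence of $n$ changes. This holds even if alterations on the changed edge and on edges at the root are free.*
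2. *For infinitely many $|V|$, RIPR has executions with $n$ changes and $\Omega(n|V|^3)$ pushes.*

*Proof.* Take nodes $s$ and $t$, a set $A$ of $k$ nodes, a set $B$ of $m$ nodes, and nodes $w_0,\dots,w_\ell$. For all $a\in A$ and $b\in B$, insert edges $(s,a)$, $(a,b)$, and $(b,w_0)$ with capacities $m$, $1$, and $k$, respectively. Insert the edges $(w_{i-1},w_i)$ with capacity $km$. Finally, insert $(w_\ell,t)$, whose capacity starts at 0 and alternates between $km$ and 0. Each change is made after the algorithm has stopped.

In a relaxed flow, no inner node receives more than it sends. When $(w_\ell,t)$ has capacity 0, working backward from $t$ shows that the only relaxed flow is zero. When it has capacity $km$, the optimal value is $km$, and working forward from $s$ shows that an optimal relaxed flow saturates every edge.

For Part 1, let $\ell=0$, $k=\lfloor(\lambda-7)/2\rfloor$, and $m=|V|-k-3\ge|V|/2$. The set $B$ is independent and $k+3$ nodes lie outside it, so a simple path has at most $2k+7\le\lambda$ nodes. Each change forces an alteration on all $km=\Omega(|V|\lambda)$ edges from $A$ to $B$.

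For Part 2, let $k=m=\ell$, so that $|V|=3k+3$. Before each increase the flow is zero, and RIPR responds by saturating the edges out of $s$. All excesses of inner nodes then stay nonnegative until the next change. Let $W=B\cup\{w_0,\dots,w_\ell\}$, and schedule a node of $A$ only when no node of $W$ has positive excess. Flow enters $W$ only through pushes of at most one unit from $A$, so the total excess in $W$ never exceeds 1. Each edge $(w_{i-1},w_i)$ therefore needs at least $km$ pushes. Thus each of the $\lceil n/2\rceil$ increases causes at least $k^3$ pushes. $\square$

## 7 DISCUSSION

For polynomially bounded integer capacities, Theorems 1 and 3 determine the worst-case number of operations per change, in terms of $|V|$ and $\lambda$, up to a factor $O(\log|V|)$. The lower bound uses networks with $\Theta(|V|\lambda)$ edges and changes of size $\Theta(|V|\lambda)$. It does not show that SSPR is optimal on sparse networks with long paths. Nor does it cover very small changes, for which a coordinated augmenting-path search [15] can be cheaper.

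Our bounds count operations, as in [16], and a relabel counts once although it inspects all neighbors. They are not sequential running times. If every new height and target is announced to all neighbors, Lemma 4 bounds the number of announcements by $O(|E|\lambda\sum_i\log(2+\delta_i))$.

SSPR also asks more of the nodes than RIPR does. All of them must know $\lambda$, an agent with zero excess may have to act, and a push may have to wait for its receiver. We have not evaluated the algorithm experimentally. Finally, for real capacities Corollary 1 is only approximate, and our exact bound is the weaker one of Theorem 2.

## APPENDIX A

This appendix proves Theorem 1. We write $g=h(\rho)$ and $K^*=\max_x K(x)$. Heights and targets never decrease, and flows remain integral. A state is *valid* if:

- **(I1)** $r(a)\ge0$ for every arc $a$.
- **(I2)** If $a$ leaves $x$ and $d(a)\ge2$, then $r(a)(d(a)-1)<Q(K(x),h(x)-1)$.
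- **(I3)** Every agent is covered.

The right side of (I2) is at most $2q(x)$, and it equals 1 when $x$ is settled.

**Lemma 1.** *The initial state is valid. Pushes, relabels, adaptations, and arbitrary increases of targets preserve validity. The flow step of an adaptation of size $\delta$ preserves (I1) and (I2), and it moves at most $\delta$ units.*

*Proof.* Initially, the arcs with drop at least 2 are the original arcs leaving $s$ and the arcs $(u,u^0)$ and $(u^3,u)$. All of them have residual capacity 0. Only the hub can have negative excess. It is unsettled and has $q(\rho)\ge1+\delta_0$, so it is covered.

Increasing a target does not decrease $Q$ and keeps an unsettled agent unsettled. It therefore preserves validity.

A push along $a$ preserves (I1). It increases the residual capacity only of $\bar a$, whose drop is negative, so it preserves (I2). The receiver remains covered. The sender $x$ had $e(x)\ge0$ and is left with $e(x)\ge-q(x)$. If $x$ is settled, then $q(x)=1$ and $x$ had $e(x)\ge1$, so its excess stays nonnegative.

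Consider *Relabel*$(x)$. An arc $a$ leaving $x$ whose new drop is at least 2 had an old drop $d\ge1$ and was not admissible. Hence $r(a)d$ is less than the old quantum of $x$, which is exactly (I2) for the new state. The drops of arcs entering $x$ decrease. Agent $x$ stays covered because $e(x)\ge0$.

Consider a flow step on $(u,v)$. If the capacity increases and $d(u,v)\ge2$, then $r(u,v)$ is unchanged, and $r(v,u)$ grows on an arc of negative drop. If it increases and $d(u,v)\le1$, only $r(u,v)$ grows, and (I2) does not constrain that arc. If it decreases, neither residual capacity grows and both stay nonnegative. In each case at most $\delta$ units move. The target step then restores (I3) at the only two agents whose excess may have changed. $\square$

**Lemma 2.** *In a valid state:*

1. *All vertex heights lie in $[g-\lambda,\ g+3L+\lambda]$.*
2. *Every simple path $P$ in $\hat G$ from an anchor to an anchor of lower rank satisfies $\sum_{a\in P}(d(a)-1)^+\ge\lambda$.*

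*Proof.* By (I2), arcs of infinite capacity have drop at most 1. Each layer vertex is joined to its port, in both directions, by a path of at most $\lambda-1$ such arcs. Hence every anchor $v$ of rank $j$ satisfies
$$|H(v)-g-jL|\le\lambda-1.$$
An inner node $u$ has $H(u^0)-1\le H(u)\le H(u^3)+1$, and a sink $z$ has $|H(z)-H(z^1)|\le1$. This proves Part 1.

For Part 2, list the anchors of $P$ in order and choose two consecutive ones between which the rank falls. The vertices between them, if any, form a simple path in the underlying graph of $G$. This part of $P$ therefore has at most $\lambda+1$ arcs. Its total drop is at least $L-2(\lambda-1)=2\lambda+2$. Subtracting 1 for each arc gives the claim. $\square$

**Lemma 3.** *If no operation applies in a valid state, the flow on the original arcs is a maximum flow.*

*Proof.* No *Adopt* applies and the agents form a connected graph, so all targets are equal.

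Suppose some agent is active. Since it cannot relabel, it has an admissible arc. Since it cannot push, that arc enters an agent other than the hub with positive excess. So there is an active agent other than the hub, and we choose one of minimum height. The same argument gives it an admissible arc to a lower such agent, which is a contradiction.

Thus no agent is active. The excesses are nonpositive and sum to zero, so they all vanish, and every agent is settled. By (I2) and integrality, every residual arc has drop at most 1. Lemma 2 now gives:

$(*)$ No residual path leads from an anchor to an anchor of lower rank.

Let $Y$ be the set of nodes of $V$ that are reachable from $V^3$ by residual paths. By $(*)$, $Y$ does not contain $s$. It contains no sink $z$, because $(z,z^1)$ is residual. Also, no vertex of $V^0$ is reachable. Every arc from $Y$ to $V-Y$ or to $V^0$ is therefore saturated, and so carries nonnegative flow. The other arcs leaving $Y$ have the form $(u,u^3)$ and carry nonnegative flow by (I1). The flows on all arcs leaving $Y$ sum to zero, so each is zero. Any inner node $u$ with $f(u,u^3)>0$ would belong to $Y$. Hence $f(u,u^3)=0$ for every inner node.

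Similarly, let $Y'$ be the set of nodes of $V$ from which $V^0$ is reachable. By $(*)$ it contains only inner nodes, and $V^0$ is not reachable from $V^3$. The arcs entering $Y'$ from $V-Y'$ or $V^3$ are saturated, and those from $V^0$ carry nonnegative flow. These flows sum to zero, and $Y'$ contains every inner node $u$ with $f(u^0,u)>0$. Hence $f(u^0,u)=0$ for every inner node.

The flow on the original arcs therefore satisfies conservation. By $(*)$, there is no residual path from $s$ to a sink, so the flow is maximum. $\square$

We next bound the heights and targets. Let
$$S=\sum_{i=0}^n\log(2+\delta_i),\qquad \kappa=5+\log(2|V|U).$$

**Lemma 4.** *A relabel in a valid state produces a height of at most $(K^*+4)L$. In an execution with $n$ changes, all targets are $O(S)$ and all heights are $O(LS)$.*

*Proof.* An agent that relabels is unsettled or has positive excess. In the second case, some other agent has negative excess and is unsettled by (I3). In both cases some agent has height at most $K^*L$. By Lemma 2, the new height is at most $K^*L+3L+2\lambda+1\le(K^*+4)L$. Initial heights are at most $3L$, so $h(x)\le(K^*+4)L$ holds throughout.

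Only an adaptation can increase $K^*$. For an adaptation of size $\delta$, put $k=K^*+4+\lceil\log(1+\delta)\rceil$. Let $x$ be either of its agents and let $q$ be the old quantum of $x$. With target $k$, agent $x$ is unsettled and has quantum at least $(1+\delta)q$. After the flow step,
$$e(x)\ge-2q-\delta\ge-2(1+\delta)q.$$
So $k$ covers both agents, and $K^*$ grows by at most $4+\lceil\log(1+\delta)\rceil$. Adding these increments to $K_0$ gives $K^*=O(S)$. $\square$

**Lemma 5.** *At all times, $K^*\le g/L+\kappa$.*

*Proof.* We first show that $e(x)\ge-q(x)-2|V|U$ always holds, even between the two steps of an adaptation. Suppose $e(x)<0$, and consider the last moment at which $e(x)\ge0$. For the hub, this may be the zero flow from which initialization starts.

Since that moment, $x$ has made no relabel and at most one push, whose size is at most its present quantum. Flows on added arcs change only by pushes, so the inflow to $x$ on these arcs has fallen by at most $q(x)$. Fewer than $|V|$ original arcs enter $x$, and each carries a flow in $[-U,U]$. The inflow on these arcs has thus fallen by at most $2|V|U$, which proves the inequality.

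It follows that, in a target step, every integer $k\ge\max(K(x),\,h(x)/L+\log(2|V|U))$ covers $x$. Indeed, $x$ is then unsettled, and its new quantum is at least $\max(q(x),2|V|U)$. Since $h(x)\le g+4L$, the step produces a target of at most $\max(K^*,\,g/L+\kappa)$. The lemma follows because $K_0\le\kappa$ and $g$ never decreases. $\square$

The next lemma is the central estimate. A *segment* is a sequence of pushes and relabels, each applicable in turn, that starts in a valid state in which all targets are equal.

**Lemma 6.** *A segment during which the hub rises by $R$ contains $O(|V|(L+R))$ operations.*

*Proof.* Split the segment into at most $1+R/L$ pieces, in each of which the hub rises by at most $L$. It suffices to show that one piece has $O(NL+M)$ operations. Subscripts 0 and 1 refer to the beginning and the end of the piece.

By Lemma 2, all heights during the piece lie in $[g_0-\lambda,\ g_0+4L+\lambda]$, an interval shorter than $5L$. Each agent therefore relabels fewer than $5L$ times. Let $\Delta$ be the largest quantum at the beginning. Since the targets are equal and constant, all quanta during the piece lie in $[\Delta/32,\Delta]$. By (I3) and $\sum_x e(x)=0$, at every moment
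$$\sum_x e(x)^+=\sum_x(-e(x))^+\le2N\Delta. \tag{1}$$

Let $b_f(v)$ be the net inflow at vertex $v$, with the ports treated separately. Define
$$\Phi(f,H)=\sum_v b_f(v)H(v).$$
A push from $x$ along $a$ lowers $\Phi$ by $\min(r(a),q(x))\,d(a)$. By admissibility this is at least $q(x)\ge\Delta/32$, whether or not the push saturates $a$.

A relabel of $x$ raises $\Phi$ by $e(x)$. An agent $x\ne\rho$ receives flow only when $e(x)\le0$, so $e(x)\le e_0(x)^++\Delta$ throughout the piece. The hub has $e(\rho)\le2N\Delta$ by (1). All relabels together therefore raise $\Phi$ by at most
$$5L(2N\Delta+N\Delta+2N\Delta)=25NL\Delta. \tag{2}$$

It remains to bound the net decrease of $\Phi$ over the piece. By (1),
$$\Phi(f_1,H_0)-\Phi(f_1,H_1)=-\sum_x e_1(x)\big(h_1(x)-h_0(x)\big)\le10NL\Delta. \tag{3}$$
Put $\varphi(a)=(f_1(a)-f_0(a))^+$. Then $\varphi(a)\le r_0(a)$, and
$$\Phi(f_0,H_0)-\Phi(f_1,H_0)=\sum_a\varphi(a)\,d_0(a). \tag{4}$$

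Decompose $\varphi$ into weighted cycles and simple paths of $\hat G$, so that the paths having an end at $v$ have total weight $|b_{f_0}(v)-b_{f_1}(v)|$. Each cycle or path contributes its weight times its total drop to (4). There are three cases.

- A cycle has total drop 0.
- By (1), the paths with an end that is not a port have total weight at most $\sum_x(|e_0(x)|+|e_1(x)|)\le8N\Delta$. Each has drop less than $4L$. Together they contribute at most $32NL\Delta$.
- A path $P$ between two ports has positive drop only if it ends at the lower rank. Its drop is then at most $3L=12\lambda$, which by Lemma 2 is at most $12\sum_{a\in P}(d_0(a)-1)^+$. By (I2), these paths together contribute at most
$$12\sum_{a:\,d_0(a)\ge2}r_0(a)(d_0(a)-1)\le24M\Delta.$$

Combining these bounds with (2) and (3), the pushes lower $\Phi$ by at most $(67NL+24M)\Delta$ in total. Hence the piece contains at most $32(67NL+24M)$ pushes. $\square$

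In an actual execution the targets need not be equal, since several increases may be spreading at once. We deal with this by reordering the execution.

Call pushes, relabels, and adaptations *events*. The *participants* of an event are the relabeled agent or the agents at the two ends of the arc. Immediately after an event, its participants have a common target, which we call the *stamp* of the event.

The *replay* of a finite execution starts from the initial state and performs the events in order of stamp, keeping the original order among equal stamps. Before each event, all targets are raised to its stamp. For an adaptation, the replay performs the capacity change and the flow step.

**Lemma 7.** *In the replay, each event has the same effect on heights, flows, and capacities as in the execution. Every push and relabel is applicable when it is performed, and every state is valid.*

*Proof.* Leave the targets aside for the moment. A relabel writes the height of its participant. It reads that height, the heights of adjacent agents, and the flows and capacities of incident arcs. A push or adaptation writes the data of one pair of opposite arcs. It reads only the heights of its participants and the data of arcs incident to them.

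Say that two events *conflict* if one writes a variable that the other reads or writes. By the description above, conflicting events share a participant or are relabels of adjacent agents. In both cases the stamp of the later event is at least that of the earlier one. In the first case this holds because targets never decrease. In the second we also use the fact that the later agent is current.

The replay thus keeps the order of every conflicting pair. By induction along the replay, each event reads and writes the same values as in the execution.

For a push or relabel, the participants also have the same targets as in the execution, and in the replay every agent is current. The operation is therefore applicable, and it preserves validity by Lemma 1. So does raising the targets.

The flow step of an adaptation preserves (I1) and (I2). After it, the two participants have the same excesses, heights, and targets as they had after the complete adaptation in the execution. They are therefore covered, and no other excess has changed. $\square$

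We can now prove the three parts of the main theorem.

**Proof of Theorem 1.** It suffices to prove Parts 1 and 2 for finite executions, since the bounds then exclude an infinite execution with finitely many changes.

*Part 1.* Every target is $K_0$ or the stamp of an adaptation. Each agent therefore performs at most $n$ *Adopt* operations. The adaptations and the increases of the stamp divide the replay into at most $2n+1$ segments. By Lemmas 4 and 7, the hub rises by $O(LS)$ over all of them. By Lemma 6, the number of pushes and relabels is
$$O\big(|V|L(2n+1)+|V|LS\big)=O(|V|\lambda S),$$
because $S\ge n+1$. The $n$ adaptations and the at most $Nn$ *Adopt* operations fall within the same bound.

*Part 2.* Consider a part of the execution without changes, and let $g'$ be the height of the hub at its beginning. During this part $K^*$ is constant, and $K^*\le g'/L+\kappa$ by Lemma 5. By Lemma 4, the hub rises by at most $(\kappa+4)L$.

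A relabel with stamp $k$ is performed in the replay at a moment when all targets equal $k$. By Lemmas 4 and 7, it produces a height of at most $(k+4)L$. Hence $h(x)\le(K(x)+4)L$ holds for every agent throughout the actual execution. Since $h(x)\ge g-\lambda$, all targets during the part under consideration lie in
$$[\,g'/L-5,\ g'/L+\kappa\,].$$

This part therefore contains $O(N\kappa)$ *Adopt* operations, and its events have $O(\kappa)$ distinct stamps. Those of its events that share a stamp are consecutive in the replay and include no adaptation, so they form one segment. By Lemma 6, these segments contain
$$O\big(\kappa|V|L+|V|(\kappa+4)L\big)=O(|V|\lambda\log(|V|U))$$
operations in total.

*Part 3.* This follows from Lemmas 1 and 3. $\square$
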